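# Uniform laws of large numbers without enlargement for cone-monotone set-valued mappings and subdifferentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform Law of Large Numbers (LLN) of Shapiro and Xu compares a sample average of set-valued mappings with its expectation after one of them is enlarged over balls of radius $r>0$. In general one cannot take $r=0$. For jointly measurable, integrably bounded mappings we prove the law with $r=0$, without compactness of the parameter set or semicontinuity, provided that the increments lie in deterministic, uniformly acute cones. A square integrable bound gives the rate $N^{-1/2}$. For classes defined by a lower semicontinuous field of solid convex cones, uniform acuteness is also necessary. We apply these results to Lipschitz convex functions that are supermodular on the chambers of a hyperplane arrangement, and to cost-to-go functions of a class of multistage stochastic programs.

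*Keywords:* Random sets; Uniform LLN; Monotone mappings; Subdifferentials; Supermodularity; Multistage stochastic programming

## 1. Introduction

A stationary point of a sampled optimization problem is nearly stationary for the true problem if the two subdifferentials are close at that point. Since the point depends on the sample, one wants them to be close everywhere. Let $\mathcal S_N(x)$ be a sample average of a random multifunction and $\mathcal E(x)$ its convexified expectation. Shapiro and Xu [11, Theorem 2] proved that, for integrably bounded upper semicontinuous multifunctions on a compact metric space and every $r>0$,

$$\sup_x\mathbb D\big(\mathcal S_N(x),\mathcal E^r(x)\big)\to0,\qquad \sup_x\mathbb D\big(\mathcal E(x),\mathcal S_N^r(x)\big)\to0\quad\text{w.p. 1}.\tag{1.1}$$

Here $\mathbb D$ is the excess of one set over another, and the superscript denotes the union of the values over the ball of radius $r$ about $x$. They asked whether $r=0$ is possible, and showed that it is under continuity assumptions.

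Graphical versions of (1.1) are given in [3,6,8]. Tian and Royset [13] answered the question in the negative, even for subdifferentials of convex functions of two variables, and in the affirmative for convex functions of one variable. Other positive results require a separable range (Terán [12]) or a composite structure with a univariate outer function and a Vapnik–Chervonenkis condition (Ruan [10]). The most general results for subdifferentials known to us are those of Tian and Royset [14]. They assume separability in the Lipschitz norm or model-theoretic definability, and obtain the rate $N^{-1/2}$ when finitely many defining formulas suffice.

We determine how much monotonicity removes the enlargement in arbitrary dimension, with no separability or definability assumption. The increments of a monotone mapping lie in half-spaces. Theorem 2 shows that any uniformly narrower cones give the law with $r=0$, and with an explicit rate under a second moment condition. Corollary 1 contains both this law and (1.1). Theorem 3 is a converse for classes defined by lower semicontinuous fields of solid cones. It concerns whole classes, and we do not claim that our condition is necessary for an individual mapping. Section 3 extends the univariate result of [13] to a nonparametric class of convex functions in every dimension. Section 4 shows that this class is preserved by dynamic programming.

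We write $\mathfrak C_n$ for the nonempty compact subsets of $\mathbb R^n$, and

$$\mathbb D(C,C')=\sup_{y\in C}\operatorname{dist}(y,C'),\qquad \mathbb H(C,C')=\max\{\mathbb D(C,C'),\mathbb D(C',C)\}.$$

Further, $\|C\|=\max_{y\in C}\|y\|$ and $h_C(u)=\max_{y\in C}\langle u,y\rangle$. For convex sets, $\mathbb H(C,C')=\max_{\|u\|=1}|h_C(u)-h_{C'}(u)|$. Closed balls are denoted by $B_r(x)$. The dual of a cone $\Gamma$ is $\Gamma^*=\{w:\langle w,\gamma\rangle\ge0\ \forall\gamma\in\Gamma\}$. We abbreviate $\int g\,dQ$ to $Qg$.

## 2. Uniform LLN without enlargement for set-valued mappings

Let $\mathcal X$ be a Borel subset of a Polish space and $(\Xi,\mathcal F,P)$ a probability space. Let $\xi_1,\xi_2,\dots$ be iid with law $P$ and empirical measures $P_N$. Throughout, a *random multifunction* is a jointly measurable mapping $\mathcal A:\mathcal X\times\Xi\to\mathfrak C_n$ such that

$$\|\mathcal A(x,\xi)\|\le\kappa(\xi)\quad\text{for all }x,\xi,\qquad P\kappa<\infty.$$

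Put

$$\mathcal S_N(x)=\frac1N\sum_{i=1}^N\mathcal A(x,\xi_i),\qquad \mathcal E(x)=\mathbb E[\operatorname{conv}\mathcal A(x,\xi)],\qquad \Delta_N=\sup_{x\in\mathcal X}\mathbb H\big(\mathcal S_N(x),\mathcal E(x)\big).$$

The support function of $\mathcal E(x)$ is the expectation of that of $\mathcal A(x,\xi)$. Probability spaces are completed where needed, so the suprema below are measurable by the projection theorem.

Let $\mathsf N(\varepsilon,\mathcal G,L^p(Q))$ be the least number of closed $L^p(Q)$-balls of radius $\varepsilon$ covering $\mathcal G$. We use the following facts [16, Theorems 2.4.3 and 2.14.1].

**Theorem 1.** *Let $\mathcal G=\{g(t,\cdot):t\in T\}$, where $T$ is a Borel subset of a Polish space, $g$ is jointly measurable, $|g(t,\cdot)|\le\kappa$ and $P\kappa<\infty$.*

(a) *If $N^{-1}\log\mathsf N(\varepsilon,\mathcal G,L^1(P_N))\to0$ in outer probability for each $\varepsilon>0$, then $\sup_{\mathcal G}|P_Ng-Pg|\to0$ w.p. 1.*

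(b) *If $P\kappa^2<\infty$, then, with an absolute constant $C$ and with $Q$ ranging over finitely supported probabilities with $Q\kappa>0$,*

$$\mathbb E\sup_{\mathcal G}|P_Ng-Pg|\le C\sqrt{\frac{P\kappa^2}{N}}\int_0^1\sup_Q\sqrt{1+\log\mathsf N\big(\eta\sqrt{Q\kappa^2},\mathcal G,L^2(Q)\big)}\,d\eta.$$

For a closed convex cone $\Gamma\subset\mathbb R^n$ and $C,C'\in\mathfrak C_n$, write $C\preceq_\Gamma C'$ if

$$h_{C'}(u+w)-h_C(u+w)\ge h_{C'}(u)-h_C(u)\qquad\forall u\in\mathbb R^n,\ w\in\Gamma^*.\tag{2.1}$$

This is a condition of increasing differences, in the spirit of Topkis [15]. For singletons it means that their difference lies in $\Gamma$. For intervals and $\Gamma=\mathbb R_+$ it means that both endpoints move weakly to the right. In general,

$$C'-C\subset\Gamma\quad\Longrightarrow\quad C\preceq_\Gamma C'.\tag{2.2}$$

Indeed, let $y'\in C'$ maximize $\langle u,\cdot\rangle$ and let $y\in C$ maximize $\langle u+w,\cdot\rangle$. The left side of (2.1) exceeds the right side by at least $\langle w,y'-y\rangle$.

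For $c\in(0,1]$, call $\Gamma$ *$c$-acute* if some unit vector $w$ satisfies $\langle w,\gamma\rangle\ge c\|\gamma\|$ for all $\gamma\in\Gamma$. Call $\mathcal A$ *$c$-coherent* if for every $x,x'\in\mathcal X$ there is a $c$-acute cone $\Gamma=\Gamma(x,x')$ such that

$$\mathcal A(x,\xi)\preceq_\Gamma\mathcal A(x',\xi)\qquad\forall\xi\in\Xi.$$

The cone may depend on $(x,x')$ in any way, but not on $\xi$. The following is our main result.

**Theorem 2.** *Let $\mathcal A$ be a $c$-coherent random multifunction. Then*

$$\sup_{x\in\mathcal X}\mathbb H\big(\mathcal S_N(x),\mathcal E(x)\big)\to0\quad\text{w.p. 1}.\tag{2.3}$$

*If $P\kappa^2<\infty$, then, with an absolute constant $C$,*

$$\mathbb E\,\Delta_N\le C\sqrt{\frac{n\log(2/c)\,P\kappa^2}{N}}\qquad\text{for all }N.\tag{2.4}$$

**Proof.** Write $h(x,u,\xi)=h_{\mathcal A(x,\xi)}(u)$ and $\mathcal G=\{h(x,u,\cdot):x\in\mathcal X,\ \|u\|=1\}$. We first show that every finitely supported probability $Q$ with $Q\kappa>0$ satisfies

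$$\mathsf N\big(\varepsilon Q\kappa,\mathcal G,L^1(Q)\big)\le(12/\varepsilon)^{2n}c^{-n},\qquad 0<\varepsilon\le1,\tag{2.5}$$

with centers bounded in absolute value by $\kappa$.

Let $\delta=\varepsilon/4$. The function $h(x,\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz. For a unit vector $u$, let $s_u(x,\xi)$ be the Lebesgue average of its gradient over $B_\delta(u)$. Then $\|s_u(x,\xi)\|\le\kappa(\xi)$.

If $y$ is the gradient at $p\in B_\delta(u)$, then $h(x,p,\xi)=\langle y,p\rangle$ by homogeneity. Hence $|h(x,u',\xi)-\langle y,u\rangle|\le3\delta\kappa(\xi)$ for $u'\in B_\delta(u)$. Averaging over $p$ gives

$$|h(x,u',\xi)-\langle s_u(x,\xi),u\rangle|\le3\delta\kappa(\xi),\qquad u'\in B_\delta(u).\tag{2.6}$$

Fix $x,x'$ and $\Gamma=\Gamma(x,x')$. By (2.1), the gradient of $h(x',\cdot,\xi)-h(x,\cdot,\xi)$ belongs to $\Gamma^{**}=\Gamma$ wherever it exists. Thus $s_u(x',\xi)-s_u(x,\xi)\in\Gamma$ for every $\xi$. Integrating the inequality that defines acuteness, we obtain

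$$Q\|s_u(x',\cdot)-s_u(x,\cdot)\|\le c^{-1}\|Qs_u(x',\cdot)-Qs_u(x,\cdot)\|.\tag{2.7}$$

So the $L^1(Q)$-distance between these functions is controlled by the distance between their means in $\mathbb R^n$.

The means lie in a ball of radius $Q\kappa$. By comparison of volumes, at most $(3/(c\delta))^n$ of them form a $c\delta Q\kappa$-net of all of them. By (2.7), the corresponding functions form a $\delta Q\kappa$-net of $\{s_u(x,\cdot):x\in\mathcal X\}$. Let $u$ run through a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points. Then (2.6) yields (2.5).

Since $P_N\kappa\to P\kappa$, estimate (2.5) and Theorem 1(a) give

$$\Delta_N':=\sup_x\mathbb H\big(\operatorname{conv}\mathcal S_N(x),\mathcal E(x)\big)=\sup_{\mathcal G}|P_Ng-Pg|\to0\quad\text{w.p. 1}.$$

Next apply (2.5) to $dQ'=\kappa\,dQ/Q\kappa$. If $\tilde g$ is a center approximating $g$, then

$$Q|g-\tilde g|^2\le2(Q\kappa)\,Q'|g-\tilde g|\le2\varepsilon\,Q\kappa^2.$$

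The covering number in Theorem 1(b) is therefore at most $(24/\eta^2)^{2n}c^{-n}$. This proves (2.4) for $\Delta_N'$.

To remove the convex hull we use the argument of Cassels [2]. For a fixed sample, any point of $\operatorname{conv}\mathcal S_N(x)$ is the mean of $N^{-1}\sum_iY_i$ for some independent random vectors $Y_i\in\mathcal A(x,\xi_i)$. Computing the variance gives

$$\Delta_N\le\Delta_N'+\frac1N\Big(\sum_{i=1}^N\kappa(\xi_i)^2\Big)^{1/2}.$$

The last term has expectation at most $\sqrt{P\kappa^2/N}$. Its square is at most $(P_N\kappa)\max_{i\le N}\kappa(\xi_i)/N$, which tends to zero w.p. 1 because $P\kappa<\infty$. □

**Remark 1.** For single-valued mappings with $n=1$, coherence says that the functions $\mathcal A(x,\cdot)$ are linearly ordered. This is the classical case of monotone processes (cf. [16, Example 2.11.16]).

The next statement combines Theorem 2 with the covering argument of [11]. When $\mathcal Z$ is a single point, it is (1.1) for jointly measurable multifunctions. When $\mathcal Y$ is a single point, it is (2.3).

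**Corollary 1.** *Let $\mathcal A$ be a random multifunction on $\mathcal Y\times\mathcal Z$, with $\mathcal Y$ compact metric and $\mathcal Z$ Borel in a Polish space. Suppose that for each $y$ the multifunction $\mathcal A(y,\cdot,\cdot)$ is $c_y$-coherent for some $c_y>0$, and that for a.e. $\xi$*

$$\omega_\delta(y,\xi):=\sup_{y'\in B_\delta(y),\,z\in\mathcal Z}\mathbb D\big(\mathcal A(y',z,\xi),\mathcal A(y,z,\xi)\big)\to0\quad\text{as }\delta\downarrow0.$$

*Then (1.1) holds for every $r>0$, with the enlargement taken in $y$ only.*

**Proof.** Fix $\varepsilon>0$. By dominated convergence and compactness, $\mathcal Y$ is covered by finitely many balls $B_{\delta_j}(y_j)$ with $\delta_j\le r$ and $P\omega_{\delta_j}(y_j,\cdot)\le\varepsilon$. For $y$ in the $j$th ball and all $z$,

$$\mathbb D\big(\mathcal S_N(y,z),\mathcal S_N(y_j,z)\big)\le P_N\omega_{\delta_j}(y_j,\cdot),\qquad \mathbb D\big(\mathcal E(y,z),\mathcal E(y_j,z)\big)\le\varepsilon.$$

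Theorem 2 gives $\sup_z\mathbb H(\mathcal S_N(y_j,z),\mathcal E(y_j,z))\to0$ for each $j$. By the scalar LLN and the triangle inequality, both upper limits in (1.1) are at most $\varepsilon$ w.p. 1. □

We turn to necessity. A *solid cone field* assigns to each $v\in\mathbb R^d\setminus\{0\}$ a closed convex cone $\Gamma(v)\subset\mathbb R^n$ with nonempty interior, subject to two conditions:

- $\Gamma(tv)=t\Gamma(v)$ for $t\ne0$;
- the set $\{(v,y):y\in\operatorname{int}\Gamma(v)\}$ is open (lower semicontinuity).

A random multifunction on $\mathcal X\subset\mathbb R^d$ is *$\Gamma$-monotone* if $\mathcal A(x,\xi)\preceq_{\Gamma(x'-x)}\mathcal A(x',\xi)$ for all $\xi$ and all $x\ne x'$.

**Theorem 3.** *Let $\Gamma$ be a solid cone field.*

(a) *If all $\Gamma(v)$ are $c$-acute for one $c>0$, then the conclusions of Theorem 2 hold for every $\Gamma$-monotone random multifunction.*

(b) *Otherwise there is a bounded, convex-valued, upper semicontinuous, $\Gamma$-monotone random multifunction on a compact set such that, w.p. 1 and for every $N$, both suprema in (1.1) with $r=0$ are at least $1/2$.*

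**Proof.** In case (a) the multifunction is $c$-coherent. In case (b), choose unit vectors $v_k$ such that $\Gamma(v_k)$ is not $(1/k)$-acute. Along a subsequence, $v_k\to v$ and $\Gamma(v_k)$ converges in the Painlevé–Kuratowski sense to a closed convex cone $\Gamma_\infty$.

If $\Gamma_\infty$ contained no line, it would be $2c$-acute for some $c>0$. By compactness of the sphere, $\Gamma(v_k)$ would then be $c$-acute for large $k$. Hence $\pm e\in\Gamma_\infty$ for a unit vector $e$.

Choose $z$ with $B_1(z)\subset\operatorname{int}\Gamma(v)$. After passing to a further subsequence,

$$B_1(z)\subset\Gamma(v_k),\qquad \operatorname{dist}(\pm e,\Gamma(v_k))<2^{-k}.$$

It follows that the compact set

$$L_k=\{se+tz:\ |s|\le1,\ 2^{-k}\le t\le2^{1-k}\}$$

lies in $\operatorname{int}\Gamma(v_k)$. Indeed, $se=\gamma+p$ with $\gamma\in\Gamma(v_k)$ and $\|p\|<t$, and $tz+p$ is interior to $B_t(tz)\subset\Gamma(v_k)$. By openness there is $\delta_k\in(0,1/2)$ such that $L_k\subset\Gamma(v')$ whenever $\|v'-v_k\|\le\delta_k$.

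Put $t_1=1$, $t_{k+1}=\delta_kt_k$, $x_k=t_kv_k$ and $\mathcal X=\{0,x_1,x_2,\dots\}$. As in [13], let $\xi=(\xi^1,\xi^2,\dots)$ consist of independent fair bits. Define

$$\mathcal A(x_k,\xi)=\{\xi^ke+2^{1-k}z\},\qquad \mathcal A(0,\xi)=\{se:0\le s\le1\}.$$

This multifunction is bounded and upper semicontinuous. Let $x=0$, or $x=x_j$ with $j>k$. Then $(x_k-x)/t_k$ is within $\delta_k$ of $v_k$, so

$$\mathcal A(x_k,\xi)-\mathcal A(x,\xi)\subset L_k\subset\Gamma(x_k-x).$$

By (2.2) and $\Gamma(-v)=-\Gamma(v)$, the multifunction is $\Gamma$-monotone. With probability one, for each $N$ there is $k$ with $\xi_1^k=\dots=\xi_N^k=1$. Then $\mathcal S_N(x_k)$ and $\mathcal E(x_k)$ are singletons at distance $1/2$. □

**Remark 2.** By (2.2), monotone mappings are $\Gamma$-monotone for $\Gamma(v)=\{y:\langle y,v\rangle\ge0\}$. These cones are acute exactly in dimension one, in agreement with the threshold found in [13]. Circular cones about $v$ give the $\delta$-monotone mappings studied in [5]. In the next section the cones touch the boundary of the half-space, which allows jumps across hyperplanes.

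## 3. Uniform LLN without enlargement for subdifferentials

Let $U\subset\mathbb R^n$ be open and convex, and let $F:U\times\Xi\to\mathbb R$ satisfy:

(i) $F(x,\cdot)$ is integrable for each $x$, and $F_\xi=F(\cdot,\xi)$ is convex and $\kappa(\xi)$-Lipschitz, where $P\kappa<\infty$.

Put $f(x)=PF(x,\cdot)$ and $\hat f_N(x)=P_NF(x,\cdot)$. The support function of $\partial F_\xi(x)$ is the directional derivative $F_\xi'(x;\cdot)$, which is jointly measurable as a limit of difference quotients. By dominated convergence, the random multifunction $\partial F_\xi(x)$ has $\mathcal S_N=\partial\hat f_N$ and $\mathcal E=\partial f$. Thus from now on

$$\Delta_N=\sup_{x\in U}\mathbb H\big(\partial\hat f_N(x),\partial f(x)\big).$$

Let $W\subset\mathbb R^n$ be finite. Vectors $u,v$ are *$W$-conformal* if $\langle a,u\rangle\langle a,v\rangle\ge0$ for all $a\in W$. A convex function $g$ on $U$ is *$W$-supermodular* if

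$$g(x+u)+g(x+v)\le g(x)+g(x+u+v)\tag{3.1}$$

whenever $u,v$ are $W$-conformal and the four points lie in $U$. Sums of convex functions of the scalars $\langle a,x\rangle$, $a\in W$, have this property. This inequality is used in integer programming by Murota, Saito and Weismantel [7]. In particular, every convex function of one variable is $\{1\}$-supermodular.

The *chambers* of $W$ are the closures of the components of the complement of the hyperplanes $a^\perp$, $a\in W\setminus\{0\}$. They are finitely many solid convex cones covering $\mathbb R^n$, and any two vectors in one chamber are conformal. Fix $c(W)\in(0,1]$ such that each chamber contains a ball of radius $c(W)$ centered on the unit sphere. The dual cone of each chamber is then $c(W)$-acute.

**Lemma 1.** *Let $g$ be Lipschitz, convex and $W$-supermodular on $U$.*

(a) *If $x,x'\in U$ and $x'-x$ lies in a chamber $\sigma$, then $\partial g(x)\preceq_{\sigma^*}\partial g(x')$.*

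(b) *For each $\varepsilon>0$ there are finitely many affine hyperplanes such that $\bigcup_{x\in V\cap U}\partial g(x)$ has diameter at most $\varepsilon$ for every component $V$ of their complement.*

**Proof.** (a) Let $u\in\mathbb R^n$ and $w\in\sigma=\sigma^{**}$. For small $t>0$, apply (3.1) at $x+tu$ with increments $x'-x$ and $tw$:

$$g(x'+tu)+g(x+tu+tw)\le g(x+tu)+g(x'+tu+tw).$$

Subtract $g(x)+g(x')$, divide by $t$ and let $t\downarrow0$. The result is (2.1).

(b) Consider a nonempty family $\Sigma$ of chambers. If $\bigcap_{\sigma\in\Sigma}\sigma^*\ne\{0\}$, select a nonzero vector $\nu_\Sigma$ in this intersection. Otherwise, by homogeneity and compactness of the sphere,

$$\|y\|\le C_W\max_{\sigma\in\Sigma}\operatorname{dist}(y,\sigma^*)\qquad\forall y\in\mathbb R^n.\tag{3.2}$$

One constant $C_W$ serves all such families, since there are finitely many.

Let $D$ be the set of differentiability points of $g$. Partition it into finitely many nonempty sets $L$, on each of which $\nabla g$ oscillates by at most $\delta=\varepsilon/(2C_W)$. For every $L$ and every selected $\nu$, put $b(L,\nu)=\sup_{x\in L}\langle\nu,x\rangle$. Take the hyperplanes $\{z:\langle\nu,z\rangle=b(L,\nu)\}$ for which $b(L,\nu)$ is finite.

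Let $V$ be a component that meets $U$. It contains a point $x_0$ of some $L$. Consequently

$$\langle\nu,z\rangle<b(L,\nu)\qquad\text{for all }z\in V\text{ and all selected }\nu.\tag{3.3}$$

Given $z\in V\cap D$, let $\Sigma$ consist of the chambers that meet $z-L$. If $\nu_\Sigma$ had been selected, then $\langle\nu_\Sigma,z-x\rangle\ge0$ for all $x\in L$, contrary to (3.3). So (3.2) applies to $\Sigma$.

For each $\sigma\in\Sigma$ there is $x\in L$ with $z-x\in\sigma$, and then $\nabla g(z)-\nabla g(x)\in\sigma^*$ by (a). Thus $\nabla g(z)-\nabla g(x_0)$ is within $\delta$ of every $\sigma^*$, $\sigma\in\Sigma$, and its norm is at most $\varepsilon/2$. The assertion follows because subgradients are convex combinations of limits of gradients [9, Theorem 25.6]. □

**Theorem 4.** *Suppose that (i) holds.*

(a) *If all $F_\xi$ are $W$-supermodular for one finite set $W$, then $\Delta_N\to0$ w.p. 1. If also $P\kappa^2<\infty$, then (2.4) holds with $c=c(W)$.*

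(b) *If each $F_\xi$ is $W(\xi)$-supermodular for some finite set $W(\xi)$, then $\Delta_N\to0$ w.p. 1. Neither measurability of $W(\xi)$ nor a bound on its size is required.*

**Proof.** Part (a) follows from Lemma 1(a) and Theorem 2.

For (b), fix $\varepsilon\in(0,1)$. For an integer $M$, let $\Xi_M$ be the set of $\xi$ with $\kappa(\xi)\le M$ for which there are $M$ affine hyperplanes such that

$$\operatorname{diam}\big(\partial F_\xi(x)\cup\partial F_\xi(x')\big)\le\varepsilon$$

whenever $x,x'\in U\cap\mathbb Q^n$ lie strictly on the same side of each hyperplane. These are countably many measurable conditions on $\xi$ and the coefficients of the hyperplanes. Hence $\Xi_M$ is measurable by the projection theorem. By Lemma 1(b), $\Xi_M\uparrow\Xi$. Choose $M$ with $P(\kappa1_{\Xi\setminus\Xi_M})<\varepsilon$.

The hyperplanes of the sample points in $\Xi_M$ cut $\mathbb R^n$ into at most $(NM+1)^n$ open cells. In each cell $V$ that meets $U$, fix a rational point of $U$ and subgradients $y_i(V)$ of the functions $F_{\xi_i}$ at that point.

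Given $x\in U$ and a unit vector $u$, choose rational points $x_k=x+t_ku_k\in U$ off the hyperplanes, with $t_k\downarrow0$ and $u_k\to u$. Passing to a subsequence, we may assume that they lie in one cell $V$. For $y_{ik}\in\partial F_{\xi_i}(x_k)$ we have

$$\langle y_{ik},u\rangle\to F_{\xi_i}'(x;u).$$

Here the bound on the lower limit follows from $t_k\langle y_{ik},u_k\rangle\ge F_{\xi_i}(x_k)-F_{\xi_i}(x)$. The bound on the upper limit holds because cluster points of $y_{ik}$ belong to $\partial F_{\xi_i}(x)$. Therefore

$$|F_{\xi_i}'(x;u)-\langle y_i(V),u\rangle|\le\varepsilon\qquad\text{if }\xi_i\in\Xi_M.$$

In $\langle y_i(V),u\rangle$, replace $u$ by a point of an $(\varepsilon/M)$-net of the sphere. At the remaining sample points, approximate by zero. The event $P_N(\kappa1_{\Xi\setminus\Xi_M})\le\varepsilon$ has probability tending to one, and on it the class $\mathcal G$ of directional derivatives in unit directions satisfies

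$$\mathsf N(3\varepsilon,\mathcal G,L^1(P_N))\le(NM+1)^n(3M/\varepsilon)^n.$$

Theorem 1(a) completes the proof. □

**Remark 3.** As in [10,14], one can pass between subdifferentials and Lipschitz constants. Comparing gradients almost everywhere shows that $\hat f_N-f$ is $\Delta_N$-Lipschitz. Conversely, the Clarke subdifferentials of two Lipschitz functions differ by at most the Lipschitz constant of their difference. Theorem 4 therefore extends to Clarke subdifferentials of differences of two such integrands, with the two errors added. These differences need not be Clarke regular.

Let $K$ be a closed convex cone of positive semidefinite matrices. We say that $g$ *has Hessian in $K$* if the Hessians of its mollifications take values in $K$. If $K$ lies in the cone generated by $aa^{\mathsf T}$, $a\in W$, then such a $g$ is $W$-supermodular. To see this, integrate $\langle u,\nabla^2g\,v\rangle\ge0$ over the parallelogram in (3.1) for each mollification, and pass to the limit.

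For example, diagonally dominant Hessians are covered by $W=\{e_i,\ e_i\pm e_j\}$. All chambers are congruent to $\{x_1\ge\dots\ge x_n\ge0\}$, and the point $(n,\dots,1)$ shows that one can take $c(W)=(2n^3)^{-1/2}$. For this class,

$$\mathbb E\,\Delta_N\le C\sqrt{n\log(2n)\,P\kappa^2/N}.$$

The next theorem shows that finiteness of $W$ is essential.

**Theorem 5.** *Let $K$ be a closed convex cone of positive semidefinite $n\times n$ matrices, with nonempty interior in the symmetric matrices. Suppose that $n=2$ or that $K$ is generated by matrices of rank one. Let $U$ be the open unit ball.*

(a) *If $K$ lies in a polyhedral cone of positive semidefinite matrices, then the conclusions of Theorem 4(a) hold, with $W$ depending only on $K$, for every $F$ that satisfies (i) and has Hessians in $K$.*

(b) *Otherwise there is such an $F$, with constant $\kappa$, for which $\Delta_N\ge1/2$ for all $N$ w.p. 1.*

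**Proof.** For (a), decompose each generator of the polyhedral cone into matrices of rank one.

For (b), we first find orthonormal vectors $a,b$ with $aa^{\mathsf T}\in K$, and matrices

$$H_k=\alpha_kaa^{\mathsf T}+ab^{\mathsf T}+ba^{\mathsf T}+R_k\in K,\qquad \alpha_k\ge0,\quad R_k\to0.\tag{3.4}$$

If $K$ is generated by matrices of rank one, it has infinitely many such rays. These accumulate at the ray of some $aa^{\mathsf T}\in K$ with $\|a\|=1$. So $K$ contains matrices $\theta_k^{-1}(a+\theta_kb_k)(a+\theta_kb_k)^{\mathsf T}$, where $\theta_k\downarrow0$ and the unit vectors $b_k\perp a$ converge to some $b$. This gives (3.4).

Now let $n=2$. Suppose that for every orthonormal pair with $aa^{\mathsf T}\in K$ there is $C$ such that

$$|a^{\mathsf T}Hb|\le C\,b^{\mathsf T}Hb\qquad\forall H\in K.\tag{3.5}$$

The positive semidefinite matrices of trace one form a disc, whose boundary consists of the matrices of rank one. Let $K_1$ be the part of $K$ in this disc. Inequality (3.5) places $K_1$ between two chords issuing from $aa^{\mathsf T}$. Hence $K_1$ touches the circle at isolated, and thus finitely many, points.

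Inscribe a polygon that has these points among its vertices and has sufficiently short sides. The caps outside the polygon miss $K_1$: near a contact point they lie beyond one of the two chords, and elsewhere this follows from compactness. So $K_1$ lies in the polygon, which is excluded in case (b). Thus (3.5) fails for some pair. Rescaling, passing to a subsequence and changing the sign of $b$ if necessary, we again obtain (3.4).

Choose coordinates with $a=e_1$ and $b=e_2$, and a subsequence with $\|R_k\|\le4^{-k}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\psi'|,|\psi''|\le C_0$. For independent fair bits $\xi^k$, put

$$\psi_k(t)=\psi(4^kt-2+\xi^k).$$

Then $\psi_k(2\cdot4^{-k})=\xi^k$. Also $\psi_k\le\psi_{k+1}$, since $\psi_k(t)>0$ implies $\psi_{k+1}(t)=1$.

Take consecutive intervals $I_k=[s_k,s_{k+1})$ with $s_k\uparrow0$ and $\sum_k|I_k|16^k(1+\alpha_k)\le1$. Define

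$$G(x)=\sum_k\big|I_k\cap(-\infty,x_1]\big|\,\psi_k(x_2)+\max\{x_1,0\}.$$

The derivative $\partial_1G$ equals $0$ for $x_1<s_1$, equals $\psi_k(x_2)$ for $x_1$ inside $I_k$, and equals $1$ for $x_1>0$. So $\partial_{11}G$ is a nonnegative measure. Moreover,

$$\partial_{12}G=\sum_k1_{I_k}(x_1)\psi_k'(x_2),\qquad|\partial_{22}G|\le C_0.$$

Let $\chi$ be a deterministic Lipschitz function with $\chi''=C_0\sum_k4^k\alpha_k1_{I_k}$. By (3.4) and $0\le\psi_k'\le C_04^k$, the distributional Hessian of $G(x)+\chi(x_1)$ has the form

$$\mu\,aa^{\mathsf T}+\sum_k1_{I_k}(x_1)\psi_k'(x_2)H_k+R(x),$$

where $\mu$ is a nonnegative measure and $\|R(x)\|\le2C_0$. Since $K$ has interior, there is $H_0$ with $H_0+R\in K$ for all symmetric $R$ of norm at most $2C_0$. Hence

$$F(x,\xi)=G(x)+\chi(x_1)+\tfrac12\langle x,H_0x\rangle$$

has Hessian in $K$. It is therefore convex, and it is Lipschitz on $U$ uniformly in $\xi$.

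Let $m_k$ be the midpoint of $I_k$. Near $(m_k,2\cdot4^{-k},0,\dots,0)\in U$ all realizations are smooth, and at this point $\partial_1F$ equals $\xi^k$ plus a deterministic number. Choosing $k$ with $\xi_1^k=\dots=\xi_N^k=1$ gives $\Delta_N\ge1/2$. □

In the plane, for instance, the law holds for diagonally dominant Hessians but fails for the class of convex functions with $\partial_{12}F\ge0$. We do not classify arbitrary cones $K$ for $n\ge3$.

## 4. Applications to multistage stochastic optimization

We now allow convex functions with values in $\mathbb R\cup\{+\infty\}$, and require (3.1) on the whole space. The following lemma is an analogue of Topkis's theorem on preservation of submodularity under minimization [15]. Chamber decompositions have been used for multistage linear programs with random costs in [4].

**Lemma 2.** *For every finite $W\subset\mathbb R^n\times\mathbb R^p$ there is a finite $W'\subset\mathbb R^n$ with the following property. If $G$ is convex and $W$-supermodular, and $g(x)=\inf_yG(x,y)$ is nowhere $-\infty$, then $g$ is convex and $W'$-supermodular.*

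**Proof.** Convexity is standard, and by induction we may take $p=1$. Up to nonzero factors, the linear forms given by $W$ are either independent of $y$ or equal to $y-\langle b_j,x\rangle$, $j=1,\dots,q$. Let $W'$ consist of the vectors of the forms independent of $y$, together with all differences $b_i-b_j$.

Let $u,v$ be $W'$-conformal. We claim that every $t\in\mathbb R$ can be written as $t_1+t_2$ with $(u,t_1)$ and $(v,t_2)$ being $W$-conformal. This is clear if $q=0$. Otherwise, order the $b_j$ so that $\langle b_j,u+v\rangle$ is nondecreasing. By conformality, $\langle b_j,u\rangle$ and $\langle b_j,v\rangle$ are then both nondecreasing.

If $t=\langle b,u+v\rangle$ for some $b$ in a segment $[b_j,b_{j+1}]$, take $t_1=\langle b,u\rangle$ and $t_2=\langle b,v\rangle$. If not, then $t=\langle b_j,u+v\rangle+2s$ with either $j=1$, $s\le0$ or $j=q$, $s\ge0$. In that case take $t_1=\langle b_j,u\rangle+s$ and $t_2=\langle b_j,v\rangle+s$. In both cases $(t_1-\langle b_i,u\rangle)(t_2-\langle b_i,v\rangle)\ge0$ for all $i$, which proves the claim.

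For arbitrary $y,y'$, apply the claim to $t=y'-y$:

$$g(x+u)+g(x+v)\le G(x+u,y+t_1)+G(x+v,y+t_2)\le G(x,y)+G(x+u+v,y').$$

Taking the infimum over $y$ and $y'$ gives (3.1). □

Consider a data process $\eta_2,\dots,\eta_T$ with histories $\eta_{[t]}$, and nonnegative stage costs

$$g_t(x_{t-1},x_t,\eta_{[t]})=\sum_{j=1}^{m_t}\varphi_{tj}\big(\langle a_{tj},(x_{t-1},x_t)\rangle,\eta_{[t]}\big),$$

where each $\varphi_{tj}(\cdot,\eta_{[t]}):\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex. This covers random linear or separable convex costs and, through indicator functions, linear constraints with random right-hand sides. Put $Q_{T+1}=0$ and

$$Q_t(x_{t-1},\eta_{[t]})=\inf_{x_t}\Big\{g_t(x_{t-1},x_t,\eta_{[t]})+\mathbb E\big[Q_{t+1}(x_t,\eta_{[t+1]})\mid\eta_{[t]}\big]\Big\}.$$

Conditional expectations are integrals against fixed transition kernels, and the functions $Q_t$ are assumed measurable in the data. The distributions are otherwise arbitrary, and the stages may be dependent.

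Let $\xi=\eta_2$ and $F(x,\xi)=Q_2(x,\xi)$. We compare the minimization of $f$ and of $\hat f_N$ over a closed convex set $\mathcal X$ with normal cones $\mathcal N_{\mathcal X}(x)$. Thus $\eta_2$ is sampled, while the later conditional expectations are exact.

**Theorem 6.** *Suppose that $F$ satisfies (i) on an open convex set $U\supset\mathcal X$, and that the vectors $a_{tj}$ depend on the data at most through $\eta_2$. Then $\Delta_N\to0$ w.p. 1, and for every $x\in\mathcal X$,*

$$\operatorname{dist}\big(0,\partial f(x)+\mathcal N_{\mathcal X}(x)\big)\le\operatorname{dist}\big(0,\partial\hat f_N(x)+\mathcal N_{\mathcal X}(x)\big)+\Delta_N.\tag{4.1}$$

*If the $a_{tj}$ are deterministic and $P\kappa^2<\infty$, then $\mathbb E\Delta_N\le C\sqrt{P\kappa^2/N}$, where $C$ depends only on these vectors and the dimensions.*

**Proof.** Fix $\eta_2$. Each $g_t$ is supermodular with respect to $\{a_{tj}\}_j$. Inequality (3.1) is preserved by sums, on taking the union of the sets $W$. It is also preserved by adding dummy variables, and by integrating nonnegative functions that share one $W$.

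By Lemma 2 and backward induction, $F_\xi$ is $W$-supermodular for a finite set $W$ determined by the $a_{tj}$. The assertions on $\Delta_N$ follow from Theorem 4. Inequality (4.1) holds because each element of $\partial\hat f_N(x)$ is within $\Delta_N$ of $\partial f(x)$. □

In particular, every solution of the sampled problem has true stationarity residual at most $\Delta_N$. This use of a law with $r=0$ is pointed out in [1]. The bound does not follow from convergence to the stationary set, as established in [11, Theorem 7], because the residual of a nonsmooth function need not be small near a minimizer.
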